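# On Learning Convex Families of Distributions from their Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

How accurately can a distribution be learned when it is known to lie in a given family? For the family of all distributions over $k$ symbols, the min-max $\ell_1$ loss is known to be asymptotic to $\sqrt{2(k-1)/(\pi n)}$. We determine the corresponding constant for every convex family of densities, of finite or infinite dimension, with no regularity conditions. We show that $\sqrt n$ times the min-max $\ell_1$ loss always has a limit, possibly infinite, and we give a formula for it. The upper bound is non-asymptotic, with a relative error that does not depend on the family. Among families of a given dimension, the simplex has the largest constant. For smooth $f$-divergences we also obtain the sharp constant in finite-dimensional families, uniformly in the dimension, under a condition that excludes only a boundary region.

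**Keywords:** density estimation, min-max loss, convex families, mixtures, $f$-divergence

## 1. Introduction

### 1.1. Definitions and previous results

Prior knowledge about a distribution often takes a convex form. The distribution may be a mixture of known components, have prescribed marginals, satisfy a moment bound, or have a monotone density. We would like to know precisely how many samples such knowledge saves.

Let $\mu$ be a $\sigma$-finite measure on a countably generated space $\mathcal X$. Unmarked integrals are with respect to $\mu$. A *family* $\mathcal P$ is a nonempty set of probability densities, and its *dimension* is that of its affine span in $L^1(\mu)$. An *estimator* assigns to each sample $x^n$ a nonnegative function $q(x^n)$ on $\mathcal X$, in a jointly measurable way. The *min-max $\ell_1$ loss* is

$$r_n(\mathcal P)\stackrel{\rm def}{=}\inf_q\,\sup_{p\in\mathcal P}\ \mathop{\mathbb E}_{X^n\sim p}\|p-q(X^n)\|_1 .$$

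As is common in density estimation, the estimate need not integrate to one. We write $\bar r_n(\mathcal P)$ for the min-max loss when it must, so that $r_n\le\bar r_n$.

For the simplex $\Delta_k$ of all distributions over $k$ symbols, Kamath et al. (2015) proved that

$$\bar r_n(\Delta_k)\le\sqrt{\frac{2(k-1)}{\pi n}}+\frac{4k^{1/2}(k-1)^{1/4}}{n^{3/4}},\tag{1}$$

and that the leading term is correct for fixed $k$. Han et al. (2015) studied growing alphabets.

For general families, the results we know of hold only up to constant factors. The minimum-distance estimator of Yatracos (1985) has loss $O(\sqrt{d/n})$ on families of dimension $d$; see Devroye and Lugosi (2001). The situation is similar for KL divergence. Braess and Sauer (2004) found the asymptotic value $(k-1)/(2n)$ for the simplex, while the order $k/n$ for mixtures of $k$ arbitrary known densities was obtained only recently, by Compton et al. (2026).

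### 1.2. Relation to local min-max loss

The Hájek–Le Cam theory suggests a value for the constant. Call $v=(v_1,\dots,v_d)$ a *frame at* $p\in\mathcal P$ if, for some $\epsilon>0$,

$$p\pm\epsilon v_i\in\mathcal P\qquad\text{and}\qquad\int\frac{v_iv_j}{p}=\mathbb 1(i=j)\qquad\text{for all }i,j.$$

Write $|v|=(\sum_i v_i^2)^{1/2}$. In the subfamily $p+\theta\cdot v$, an efficient estimate of $p(x)$ has standard deviation about $|v(x)|/\sqrt n$. We therefore define

$$\kappa(\mathcal P)\stackrel{\rm def}{=}\sup\left\{\int|v|\ :\ v\text{ is a frame at some }p\in\mathcal P\right\}\in[0,\infty],$$

with $\kappa=0$ for a single distribution.

The local theory gives the asymptotic lower bound $\sqrt{2/(\pi n)}\,\kappa(\mathcal P)$. It gives no upper bound, because the worst distribution may change with $n$. That distribution may approach the boundary of the family, involve more and more dimensions, or differ from its neighbors on events of probability about $1/n$. Kamath et al. (2015) showed that even on the simplex, such events can change the leading constant of standard estimators.

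### 1.3. Linear estimators

Suppose that $\mathcal P$ is convex and has finite dimension $d\ge1$. We parametrize its closure as

$$p_\theta=p_0+\theta\cdot v,\qquad\theta\in\Theta,\tag{2}$$

where $\Theta\subset\mathbb R^d$ is compact and convex with $0$ in its interior. After discarding a set that is null for the whole family, we have $p_0>0$ and $p_\theta\ge0$ everywhere. For interior $\theta$, the density $p_\theta$ is positive and lies in $\mathcal P$, and $v/p_\theta$ is bounded.

Call a bounded measurable $\phi:\mathcal X\to\mathbb R^d$ *unbiased* if $\mathbb E_\theta\,\phi(X)=\theta$ for all $\theta\in\Theta$. It defines the *linear estimate*

$$\hat p(x)=\frac1n\sum_{j=1}^n g_x(X_j),\qquad g_x(y)\stackrel{\rm def}{=}p_0(x)+v(x)\cdot\phi(y).\tag{3}$$

This estimate integrates to one but may be negative. Replacing it by the density $\hat p_+/\int\hat p_+$ does not increase the loss, since $\|q-p\|_1=2\int(q-p)_+$ whenever $\int q=1$.

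On the simplex, (3) is the empirical distribution, and the factor $\sqrt{2/\pi}$ in (1) comes from the central limit theorem. This factor does not hold uniformly. For the uniform distribution over $k=2n$ symbols, the loss of the empirical distribution tends to $2/\sqrt e\approx1.21$, while the leading term of (1) tends to $2/\sqrt\pi\approx1.13$. To treat all families at once, we will replace the average in (3) by a nonlinear estimate.

### 1.4. Results

Our main result is Theorem 6 in Section 3. It states that for **every convex family**,

$$\lim_{n\to\infty}\sqrt n\,r_n(\mathcal P)=\sqrt{\frac2\pi}\,\kappa(\mathcal P),$$

and that for an absolute constant $C$ and all $n\ge2$,

$$r_n(\mathcal P)\le\sqrt{\frac{2}{\pi n}}\,\kappa(\mathcal P)\left(1+C\sqrt{\frac{\log n}{n}}\right).$$

Thus the local lower bound is always attained globally. In particular, a convex family can be learned at the rate $n^{-1/2}$ if and only if $\kappa(\mathcal P)<\infty$.

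In Theorem 7 we show that in finite dimension $d$ the same limit holds for $\bar r_n$, and that

$$\bar r_n(\mathcal P)\le\sqrt{\frac{2d}{\pi n}}+\frac{2d}{n}.$$

This extends (1), with a smaller error term when $n\ge k$, to mixtures of any $k$ known distributions.

The proof of the main result has two parts. The first is a min-max argument that produces a single unbiased $\phi$ for a whole finite-dimensional family. It is in the spirit of the work of Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019) on estimating one linear functional. The second, in Section 2, is a mean estimator whose expected absolute error has the Gaussian constant uniformly over all distributions of a given variance.

In Section 4 we consider smooth $f$-divergences. Theorem 8 gives the constant $f''(1)d/(2n)$ away from the boundary of any finite-dimensional convex family, with no separate restriction on the growth of $d$. Corollary 9 includes the boundary for mixtures whose components have finite pairwise $\chi^2$ divergences.

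Two questions remain open. In infinite dimension, for estimates required to integrate to one, we determine the constant only up to the factor $\sqrt{\pi/2}$. We also do not determine the KL constant over the whole family for mixtures of completely arbitrary components.

## 2. Estimating a mean

Let $\psi:\mathbb R\to\mathbb R$ be the increasing function defined by

$$\psi(y)+\psi(y)^3=y.$$

We use $\psi$ to shrink large observations. Catoni (2012) used soft truncation of this kind to obtain deviation bounds. Here the purpose is different: the variance saved must pay for both the bias and the failure of the normal approximation. The next lemma shows that it does. Its proof is in Appendix A.

**Lemma 1** *Let $Y_1,\dots,Y_N$ be the points of a Poisson process on $\mathbb R$ whose intensity $\nu$ is finite and has a finite second moment. Then*

$$\mathbb E\left|\sum_{j=1}^N\psi(Y_j)-\int y\,d\nu\right|\le\frac{1}{\sqrt{2\pi}}\left(1+\int y^2\,d\nu\right).$$

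Let $\gamma_n\stackrel{\rm def}{=}\sqrt{2/\pi}\,\big(1+C\sqrt{(\log n)/n}\big)$, where $C$ is a sufficiently large absolute constant.

**Theorem 2** *For every $n\ge2$ there is a Borel function $M$ such that, for every $w>0$ and all i.i.d. $Y_1,\dots,Y_n$ with mean $a$ and variance $V<\infty$,*

$$\mathbb E\,|M(Y_1,\dots,Y_n;w)-a|\le\frac{\gamma_n}{2\sqrt n}\left(w+\frac Vw\right).$$

**Proof** The sample mean satisfies the bound with $1$ in place of $\gamma_n$, so we may assume that $n$ is large. Let $n_0=\lceil\sqrt n\rceil$ and $m=n-n_0-\sqrt{2n\log n}$. Let $\tilde a$ be the mean of the first $n_0$ observations, and draw $N\sim\text{Poisson}(m)$ independently. Imagining an unlimited sample, set

$$M'=\tilde a+\frac{w}{\sqrt m}\sum_{j=1}^{N}\psi\left(\frac{Y_{n_0+j}-\tilde a}{w\sqrt m}\right).$$

Given $\tilde a$, the arguments of $\psi$ form a Poisson process with

$$\int y\,d\nu=\frac{\sqrt m\,(a-\tilde a)}{w},\qquad\int y^2\,d\nu=\frac{V+(a-\tilde a)^2}{w^2}.$$

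Lemma 1 therefore gives

$$\mathbb E|M'-a|\le\frac{1+1/n_0}{\sqrt{2\pi m}}\left(w+\frac Vw\right).$$

Output $M'$ if $N\le n-n_0$, and $\tilde a$ otherwise. Since $\Pr(N\ge m+t)\le e^{-t^2/(2(m+t))}$, the second case has probability at most $1/n$. It contributes at most $\sqrt V/n\le(w+V/w)/(2n)$ to the expected error. Finally, let $M$ be the average of this output over $N$. By convexity, averaging does not increase the expected error. ■

## 3. $\ell_1$ distance

We first show that in finite dimension, a single unbiased function is as good in the worst case as the locally efficient ones.

**Lemma 3** *Let $\mathcal P$ be convex and finite-dimensional, and let $\kappa'>\kappa(\mathcal P)$. There are an unbiased $\phi$ and a function $w$, positive on $\{v\ne0\}$, such that for every $p\in\mathcal P$,*

$$\frac12\int_{v\ne0}\left(w(x)+\frac{\operatorname{Var}_p(g_x)}{w(x)}\right)d\mu(x)\le\kappa'.$$

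*In particular, $\int\sqrt{\operatorname{Var}_p(g_x)}\,d\mu(x)\le\kappa'$.*

**Proof** Let $\phi$ range over the unbiased functions, and let $w$ range over the functions for which $w/|v|$ is bounded above and away from zero. Define

$$J(\phi,w;\theta)=\frac12\int_{v\ne0}\left(w+\frac{v^{\mathsf T}\operatorname{Cov}_\theta(\phi)\,v}{w}\right).$$

The function $J$ is finite. It is jointly convex in $(\phi,w)$, because $(a,w)\mapsto a^2/w$ is convex. It is continuous and concave in $\theta$, because $\operatorname{Cov}_\theta(\phi)=\mathbb E_\theta\phi\phi^{\mathsf T}-\theta\theta^{\mathsf T}$. Since $\Theta$ is compact, the min-max theorem of Fan (1953) gives

$$\inf_{\phi,w}\max_\theta J=\max_\theta G(\theta),\qquad G(\theta)\stackrel{\rm def}{=}\inf_{\phi,w}J(\phi,w;\theta).$$

For interior $\theta$, let $I=\int vv^{\mathsf T}/p_\theta$. Then $\phi=\theta+I^{-1}v/p_\theta$ is bounded, and it is unbiased on all of $\Theta$ because $p_{\theta'}=p_\theta+(\theta'-\theta)\cdot v$. Its covariance at $\theta$ is $I^{-1}$. Taking $w=|I^{-1/2}v|$ gives

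$$G(\theta)\le\int|I^{-1/2}v|\le\kappa(\mathcal P),$$

since $I^{-1/2}v$ is a frame at $p_\theta$.

The function $G$ is concave and nonnegative. Hence for every $\theta\in\Theta$ and $0<t<1$, we have $tG(\theta)\le G(t\theta)\le\kappa(\mathcal P)$. Thus $\max G\le\kappa(\mathcal P)$. ■

The next lemma passes to infinite dimension, and the one after it is the classical local lower bound. Both are proved in Appendix B.

**Lemma 4** *For every convex $\mathcal P$, $r_n(\mathcal P)=\sup_{\mathcal Q}r_n(\mathcal Q)$, where $\mathcal Q$ ranges over the convex hulls of finite subsets of $\mathcal P$. The same holds for $\bar r_n$.*

**Lemma 5** *For every convex $\mathcal P$, $\ \liminf_n\sqrt n\,r_n(\mathcal P)\ge\sqrt{2/\pi}\,\kappa(\mathcal P)$.*

Together with Theorem 2, these lemmas yield the main result.

**Theorem 6** *For every convex family $\mathcal P$,*

$$\lim_{n\to\infty}\sqrt n\,r_n(\mathcal P)=\sqrt{\frac2\pi}\,\kappa(\mathcal P).$$

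*Furthermore, for every $n\ge2$,*

$$r_n(\mathcal P)\le\frac{\gamma_n\,\kappa(\mathcal P)}{\sqrt n}\qquad\text{and}\qquad\bar r_n(\mathcal P)\le\frac{\kappa(\mathcal P)}{\sqrt n}.$$

**Proof** By Lemma 5 it suffices to prove the two inequalities, and we may assume that $\kappa(\mathcal P)<\infty$. Since $\kappa$ is monotone under inclusion, Lemma 4 lets us assume that $\mathcal P$ is finite-dimensional.

Take $\kappa'$, $\phi$ and $w$ as in Lemma 3. Where $v(x)=0$, all members of the family equal $p_0(x)$, and we output that value. Elsewhere we output

$$q(x)=M\big(g_x(X_1),\dots,g_x(X_n);\,w(x)\big)_+ .$$

Since $\mathbb E_p\,g_x=p(x)\ge0$, integrating Theorem 2 over $x$ gives $\mathbb E\|q-p\|_1\le\gamma_n\kappa'/\sqrt n$.

The linear estimate (3) has expected loss at most $\int\sqrt{\operatorname{Var}_p(g_x)/n}\le\kappa'/\sqrt n$, and it can be made a density at no cost. Letting $\kappa'$ decrease to $\kappa(\mathcal P)$ completes the proof. ■

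In finite dimension, linear estimates already achieve the limit.

**Theorem 7** *For every family $\mathcal P$ of finite dimension $d$ and every $n\ge1$,*

$$\bar r_n(\mathcal P)\le\sqrt{\frac{2d}{\pi n}}+\frac{2d}{n}.$$

*If $\mathcal P$ is also convex, then $\sqrt n\,\bar r_n(\mathcal P)\to\sqrt{2/\pi}\,\kappa(\mathcal P)$.*

**Proof** Goldstein (2010) showed that the standardized sum of $n$ i.i.d. copies of a centered variable $Y$ with variance $\sigma^2$ is within Wasserstein distance $\mathbb E|Y|^3/(\sigma^3\sqrt n)$ of the standard normal law. Hence the estimate (3) satisfies

$$\mathbb E|\hat p(x)-p(x)|\le\sqrt{\frac{2\operatorname{Var}_p(g_x)}{\pi n}}+\frac{\sup_y|g_x(y)-p(x)|}{n}.\tag{4}$$

For bounded $\phi$, the last term integrates to $O(1/n)$ uniformly in $p$. The limit now follows from Lemmas 3 and 5.

For the inequality, replace $\mathcal P$ by its convex hull. By a theorem of Lewis (1978), every $d$-dimensional subspace of $L^1$ has a basis $v$ for which $u=|v|/\sqrt d$ is a probability density and $\int_{u>0}vv^{\mathsf T}/u$ is the identity. Use such a basis in (2), and let

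$$\phi=v/u-\mathbb E_{p_0}(v/u),$$

with $0/0=0$. Then $\phi$ is unbiased and $|g_x(y)-p(x)|\le2d\,u(x)$. By Cauchy–Schwarz,

$$\left(\int\sqrt{\operatorname{Var}_p(g_x)}\right)^2\le\int_{u>0}\frac{v^{\mathsf T}\operatorname{Cov}_p(\phi)\,v}{u}=\operatorname{tr}\operatorname{Cov}_p(\phi)\le d.$$

Integrating (4) finishes the proof. ■

The constant $\kappa$ is often easy to evaluate.

- **Extremal families.** In dimension $d$, Cauchy–Schwarz gives $\kappa\le\sqrt d$, with equality if some frame satisfies $|v|=\sqrt d\,p$. Such a frame exists at the uniform distribution for the simplex. It also exists for the nonnegative trigonometric polynomials of degree at most $D$ that are densities on the circle, where $d=2D$.

- **Two components.** For the mixtures $p_t=(1-t)p_0+tp_1$,
$$\kappa=\|p_1-p_0\|_1\ \sup_{0<t<1}\left(\int\frac{(p_1-p_0)^2}{p_t}\right)^{-1/2}.$$

- **A moment bound.** Consider the distributions on the positive integers with $\sum_i i^\alpha p(i)\le B$, where $\alpha>0$ and $B>1$. Bessel's inequality gives $|v(i)|^2\le p(i)(1-p(i))$ for every frame. Some frame attains equality whenever $p$ has finite support and satisfies the constraint strictly, and such $p$ are dense. Hence $\kappa=\sup_p\sum_i\sqrt{p(i)(1-p(i))}$, which is finite exactly when $\alpha>1$.

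## 4. Smooth $f$-divergences

For convex $f$ with $f(1)=0$, let $D_f(p\|q)=\int q\,f(p/q)$. Let $\bar r_n^f$ be the corresponding min-max loss over estimates that are densities. Call $f$ *regular* if it is twice differentiable at $1$ with $f''(1)>0$, $f(0)<\infty$, and $f(x)=O(x^2)$ as $x\to\infty$. The KL and $\chi^2$ divergences are regular, and so is $H(p\|q)=\int(\sqrt p-\sqrt q)^2$.

Kamath et al. (2015) obtained the constant $f''(1)(k-1)/(2n)$ for a fixed alphabet with probabilities bounded away from zero. To express such a condition for a general family (2), let $u$ be a positive density, not necessarily in the family, for which $I_u=\int vv^{\mathsf T}/u$ is finite. Define its *leverage*

$$L_u(x)\stackrel{\rm def}{=}\frac{v(x)^{\mathsf T}I_u^{-1}v(x)}{u(x)^2},\qquad\text{so that}\qquad\int uL_u=d.$$

On the simplex, $L_u(i)=1/u(i)-1$. Say that $p$ is *$(\epsilon,n)$-interior* if $H(p\|u)\le d/n$ for some $u$ with $L_u\le\epsilon n$ everywhere. On the simplex, it suffices that $p(i)\ge1/(\epsilon n)$ for all $i$.

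**Theorem 8** *For every regular $f$ and every $\eta>0$, there is an $\epsilon>0$ with the following property. For all $n$ and $d$, and every convex family of dimension $d$, some density-valued estimator satisfies*

$$\mathbb E\,D_f(p\|q(X^n))\le(1+\eta)\,\frac{f''(1)\,d}{2n}$$

*for all $(\epsilon,n)$-interior members $p$ of the family.*

Since $\epsilon$ does not depend on the family, $d$ may be proportional to $n$. The estimator is a one-step correction of a pilot estimate, in the manner of Le Cam. Because the family is affine, the correction is exactly unbiased.

For many mixtures, every member is eventually interior, including those with vanishing weights.

**Corollary 9** *Let $\mathcal P$ consist of all mixtures of densities $p_1,\dots,p_k$ with $\int p_i^2/p_j<\infty$ for all $i,j$, and let $d$ be its dimension. For every regular $f$,*

$$\bar r_n^f(\mathcal P)=\frac{f''(1)\,d}{2n}+o\left(\frac1n\right).$$

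For example, mixtures of $k$ distinct known Gaussians with a common variance have min-max KL loss asymptotic to $(k-1)/(2n)$, although their likelihood ratios are unbounded. Both proofs are in Appendix C.

## Appendix A. Proof of Lemma 1

In this appendix, $\gamma=\sqrt{2/\pi}$ and $Z$ is standard normal. We need a normal approximation whose error is quadratic in the jump size. As in the proof of Khintchine's inequality by Haagerup (1981), we use a Fourier formula and reduce by convexity to jumps of a single size.

**Lemma 10** *Let $W$ be the centered sum of the points of a Poisson process on $\mathbb R$ with finite intensity $\lambda$. Suppose that $\int y^2d\lambda=s^2>0$ and $\int y^4d\lambda=s^2\eta<\infty$. Then for every real $b$,*

$$\mathbb E|W-b|\le\gamma\left(s+\frac{b^2}{2s}+\frac{|b|\sqrt\eta}{6s}+\frac{11\eta}{48s}\right).$$

**Proof** The characteristic function of $W-b$ has real part $e^{-A}\cos B$, where

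$$A(t)=\int(1-\cos ty)\,d\lambda,\qquad B(t)=bt+\int(ty-\sin ty)\,d\lambda.$$

The identity $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}dt$ gives

$$\mathbb E|W-b|=\frac2\pi\int_0^\infty\frac{1-e^{-A}\cos B}{t^2}\,dt.$$

Let $g(t)=e^{-s^2t^2/2}$. Since $g\le e^{-A}$,

$$\begin{aligned}1-e^{-A}\cos B&=(1-g)+g(1-\cos B)-(e^{-A}-g)\cos B\\&\le(1-g)+\tfrac12gB^2+(e^{-A}-g).\end{aligned}$$

The first term contributes $\gamma s$.

For the second, Cauchy–Schwarz gives $\int|y|^3d\lambda\le s^2\sqrt\eta$, so $|B|\le|b|t+s^2\sqrt\eta\,t^3/6$. Its contribution is therefore at most

$$\frac{\gamma}{2s}\,\mathbb E\left(|b|+\frac{\sqrt\eta\,Z^2}{6}\right)^2=\frac{\gamma}{2s}\left(b^2+\frac{|b|\sqrt\eta}{3}+\frac{\eta}{12}\right).$$

Since $\frac1{24}+\frac3{16}=\frac{11}{48}$, it remains to show that the third term contributes at most $3\gamma\eta/(16s)$. For $z\ne0$, define

$$F(z)=\frac2\pi\int_0^\infty\frac{1-e^{-(1-\cos tz)/z^2}}{t^2}\,dt.$$

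Apply Jensen's inequality to $e^{-A}$ with the probability measure $d\rho=y^2d\lambda/s^2$. After rescaling $t$, it bounds the third contribution by $s\int(\gamma-F(y/s))\,d\rho$. Since $\int y^2d\rho=\eta$, it suffices to prove that

$$F(z)\ge\gamma\left(1-\frac{3z^2}{16}\right).\tag{5}$$

Take $z>0$ and put $r=2\sin(tz/2)/z$. Then $(1-\cos tz)/z^2=r^2/2$ and $\sum_{j\in\mathbb Z}(t+2\pi j/z)^{-2}=r^{-2}$. Folding the integral onto $[0,\pi/z]$, changing variables, and integrating by parts, we get

$$F(z)=\frac2\pi\int_0^{2/z}\frac{1-e^{-r^2/2}}{r^2\sqrt{1-r^2z^2/4}}\,dr=\frac2\pi\int_0^{2/z}e^{-r^2/2}\sqrt{1-r^2z^2/4}\,dr.$$

That is, $F(z)=\gamma\,\mathbb E\sqrt{(1-z^2Z^2/4)_+}$.

Write $Z=RU$, where $R$ is the length of a standard normal vector in $\mathbb R^3$ and $U$ is independent and uniform on $[-1,1]$. We claim that

$$\omega(x)\stackrel{\rm def}{=}\mathbb E\sqrt{(1-xU^2)_+}\ge1-\frac x4\qquad\text{for all }x\ge0.$$

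On $[0,1]$ this follows from concavity, because $\omega(0)=1$ and $\omega(1)=\pi/4>3/4$. For $x\ge1$ we have $\omega(x)=\pi/(4\sqrt x)$, and the arithmetic–geometric mean inequality gives $\omega(x)+x/4\ge3(\pi^2/256)^{1/3}>1$. Taking $x=z^2R^2/4$ and using $\mathbb ER^2=3$ proves (5). ■

We now prove Lemma 1. Let $s^2=\int\psi^2d\nu$ and $s^2\eta=\int\psi^4d\nu$. We may assume that $s>0$. The error of the estimate is $W-b$, where $W$ is the centered sum of the $\psi(Y_j)$ and $b=\int\psi^3d\nu$. Two applications of Cauchy–Schwarz give

$$|b|\le s^2\sqrt\eta,\qquad\int y^2d\nu=\int(\psi^2+2\psi^4+\psi^6)\,d\nu\ge s^2(1+\eta)^2.$$

It therefore suffices to show that $\mathbb E|W-b|\le\frac\gamma2\big(1+s^2(1+\eta)^2\big)$. By Lemma 10, this holds if

$$(1-s)^2+s^2\eta^2\ge\eta\,Q(s),\qquad Q(s)\stackrel{\rm def}{=}s^3-2s^2+\frac s3+\frac{11}{24s}.\tag{6}$$

Since $\mathbb E|W-b|\le\sqrt{s^2+b^2}$, it also holds if

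$$D(s,\eta)\stackrel{\rm def}{=}\big(1+s^2(1+\eta)^2\big)^2-2\pi(s^2+s^4\eta)\ge0.\tag{7}$$

We verify that every $s>0$ and $\eta\ge0$ satisfy one of these two conditions. The left side of (6) is at least $2\eta s|1-s|$, so (6) holds for all $\eta$ whenever $Q(s)\le2s|1-s|$.

**Case $0.6\le s\le1$.** With $x=s^2$, the condition $Q(s)\le2s(1-s)$ reads $x^2-\frac53x+\frac{11}{24}\le0$. The left side is convex, and it is negative at $x=0.36$ and at $x=1$.

**Case $1\le s\le3$.** The condition $Q(s)\le2s(s-1)$ reads $s+\frac7{3s}+\frac{11}{24s^3}\le4$. The left side is convex, and it is below $3.8$ at both endpoints.

**Case $s\ge3$.** Since $1-(2\pi-4)\eta+6\eta^2\ge3/4$ for all $\eta$,

$$D\ge s^4\big(1-(2\pi-4)\eta+6\eta^2\big)-(2\pi-2)s^2\ge s^2\left(\tfrac{27}4-2\pi+2\right)>0.$$

**Case $s\le0.6$.** Here $\partial D/\partial\eta\ge4s^2-2\pi s^4>0$, so $D$ increases with $\eta$. There are three subcases.

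- If $s\le0.49$, then $s+1/s>2.53>\sqrt{2\pi}$. Hence $D(s,0)>0$, and (7) holds for all $\eta$.

- If $\eta\ge0.3$, then $D\ge D(s,0.3)\ge1-2.91s^2+0.97s^4$. This expression decreases on $[0,0.6]$ and exceeds $0.07$ at $s=0.6$, so (7) holds.

- Otherwise $\eta\le0.3$ and $s=0.49+t$ with $0\le t\le0.11$. On this range $Q''=6s-4+\frac{11}{12s^3}>0$. Also $Q(0.49)<0.74$ and $Q(0.6)<0.465$, so $Q(s)\le0.74-2.5t$. Therefore
$$\eta\,Q(s)\le0.222-0.75t\le0.26-1.02t\le(1-s)^2,$$
and (6) holds.

This proves Lemma 1. ■

## Appendix B. Proofs of Lemmas 4 and 5

### B.1. Reduction to finite dimension

Let $\rho=\sup_{\mathcal Q}r_n(\mathcal Q)$. Clearly $r_n(\mathcal P)\ge\rho$. Since $L^1(\mu)$ is separable, $\mathcal P$ contains a dense sequence $p_1,p_2,\dots$. Let $p_*=\sum_i2^{-i}p_i$. Every member of $\mathcal P$ vanishes almost everywhere outside $\{p_*>0\}$, so we restrict $\mathcal X$ to this set. For each $i$, choose an estimator $q_i$ whose expected loss is at most $\rho+1/i$ at each of $p_1,\dots,p_i$.

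For any sequence of nonnegative random variables $q_i$, there are convex combinations $q_i'\in\operatorname{conv}(q_i,q_{i+1},\dots)$ that converge almost surely to a limit in $[0,\infty]$ (Delbaen and Schachermayer, 1994, Lemma A1.1). Apply this on $\mathcal X^{n+1}$ under $p_*^{\otimes(n+1)}$, and call the limit $q$. By convexity of the loss and Fatou's lemma,

$$\int|q(x^n)(x)-p(x)|\prod_{j=1}^np(x_j)\ d\mu^{\otimes(n+1)}\le\rho\tag{8}$$

for every $p$ in the dense sequence. Every $p\in\mathcal P$ is an almost-everywhere limit of members of that sequence, so Fatou's lemma extends (8) to all of $\mathcal P$. Infinite values of $q$ occur only on a null set and can be replaced by $0$. Thus $r_n(\mathcal P)\le\rho$.

For $\bar r_n$, take the $q_i$ to be densities and write their loss as $2\int(p-q_i)_+$. The same argument gives a limit $q$ with $\int q\le1$ for almost every sample and $2\,\mathbb E\int(p-q)_+\le\sup_{\mathcal Q}\bar r_n(\mathcal Q)$ for all $p\in\mathcal P$. Adding $(1-\int q)\,p_*$ makes $q$ a density and does not increase $(p-q)_+$. ■

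### B.2. The local lower bound

Fix a frame $v$ of size $d$ at $p$. By convexity, $p_\theta=p+\theta\cdot v$ lies in $\mathcal P$ for all small $\theta$. Its score $v/p$ is bounded, so this model is differentiable in quadratic mean at $0$, with identity Fisher information.

Fix a finite partition $A_1,\dots,A_J$ of $\mathcal X$ into sets of positive $p$-probability. Let $P_\theta\in\Delta_J$ be the vector of their probabilities under $p_\theta$, and let $a_j=\int_{A_j}v$. The local asymptotic min-max theorem (van der Vaart, 1998, Theorem 8.11) states that for all estimators $T_n$ and every nonnegative loss $\ell$ with convex symmetric sublevel sets,

$$\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|\theta|\le R/\sqrt n}\mathbb E_\theta\,\ell\big(\sqrt n\,(T_n-P_\theta)\big)\ge\mathbb E\,\ell(a_1\cdot Z,\dots,a_J\cdot Z),\tag{9}$$

where $Z$ is standard normal in $\mathbb R^d$.

Given an estimator $q$, take $T_n=(\int_{A_j}q)_j$ and $\ell=\|\cdot\|_1$. Since $\|q-p_\theta\|_1\ge\|T_n-P_\theta\|_1$,

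$$\liminf_n\sqrt n\,r_n(\mathcal P)\ge\sqrt{2/\pi}\,\sum_j|a_j|.$$

Choose partitions on whose cells the oscillation of $v/p$ tends to zero. Then $\sum_j|a_j|\to\int|v|$. Taking the supremum over frames proves Lemma 5. ■

## Appendix C. Proofs of Theorem 8 and Corollary 9

Subtracting a multiple of $x-1$ from $f$ does not change $D_f$. We may therefore assume that $0\le f(x)\le C_f(x-1)^2$ for all $x\ge0$.

### C.1. The pilot estimate

The pilot is the Bayes estimate under the uniform prior, as in Cover (1991). We analyze it with the shrinking argument that Blum and Kalai (1999) used for cumulative loss. On the simplex, the resulting bound is Lemma 4 of Kamath et al. (2015).

**Lemma 11** *For the family (2), some estimate $\tilde p$ based on $m$ samples lies in the family and satisfies $\mathbb E\,\chi^2(p\|\tilde p)\le d/(m+1)$ for every member $p$.*

**Proof** Let $W(x^m)=\int_\Theta\prod_jp_\theta(x_j)\,d\theta$ and $\tilde p(x)=W(X^m,x)/W(X^m)$. Shrinking $\Theta$ toward the parameter of $p$ gives, for $0\le t<1$,

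$$W(x^{m+1})\ge(1-t)^d\int_\Theta\prod_{j=1}^{m+1}\big((1-t)p_\theta(x_j)+tp(x_j)\big)\,d\theta,$$

with equality at $t=0$. Differentiating at $t=0$ yields

$$\sum_jp(x_j)\,W(x_{-j})\le(m+1+d)\,W(x^{m+1}),$$

where $x_{-j}$ omits $x_j$. By exchangeability,

$$1+\mathbb E\,\chi^2(p\|\tilde p)=\mathbb E\,\frac{p(X_{m+1})}{\tilde p(X_{m+1})}\le1+\frac d{m+1}.\qquad■$$

### C.2. Proof of Theorem 8

Fix $0<\delta,\epsilon\le1/4$. Below, $C_\delta$ denotes constants that depend only on $\delta$ and $f$. We write $o_\delta(1)$ for quantities that depend only on $\delta$ and $f$ and vanish as $\delta\to0$. We may assume that the set $\mathcal U=\{u:L_u\le\epsilon n\}$ is nonempty, which implies $d\le\epsilon n$.

**The estimator.** Compute $\tilde p$ from the first $\lfloor\delta n\rfloor$ samples. From a fixed countable dense subset of $\mathcal U$, choose the first $u$ that minimizes $\sqrt{H(\tilde p\|u)}$ to within $\sqrt{d/n}$. Let

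$$K(x,y)=\frac{v(x)^{\mathsf T}I_u^{-1}v(y)}{u(x)u(y)}.$$

With the remaining $N\ge(1-\delta)n$ samples, form

$$\hat p(x)=\tilde p(x)+u(x)\left(\frac1N\sum_jK(x,X_j)-\int K(x,\cdot)\,\tilde p\right).$$

Then $\int\hat p=1$. Put $q_0=\max(\hat p,\sqrt\epsilon\,u)$ and $z=\int q_0\ge1$. Output $q=q_0/z$ if $z\le1+\delta$, and $q=\tilde p$ otherwise.

Let $p$ be $(\epsilon,n)$-interior and let $h=H(p\|u)$. The triangle inequality for $\sqrt H$, the bound $H\le\chi^2$, and Lemma 11 give

$$\mathbb Eh\le C_\delta\,d/n.\tag{10}$$

Until the last step, expectations are conditional on the pilot.

**Variance.** Since $p-\tilde p$ is a linear combination of the $v_i$, the variable $\xi(x)=(\hat p(x)-p(x))/u(x)$ has mean zero. The kernel is symmetric and satisfies $|K|\le\epsilon n$ and $\int K(x,\cdot)^2u=L_u(x)$.

Let $G=\{|p/u-1|\le\delta\}$, so that $\int_{G^c}(p+u)\le C_\delta h$. Splitting the second moment over $G$ and $G^c$ gives $\mathbb E\,\xi^2\le a+b$, where

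$$a(x)=\frac{(1+\delta)L_u(x)}{N},\qquad b(x)=\frac1N\int_{G^c}K(x,\cdot)^2p.$$

These functions satisfy

$$a\le4\epsilon,\qquad\int ua=\frac{(1+\delta)d}{N},\qquad\int ub\le2\epsilon\int_{G^c}p\le C_\delta\,\epsilon h.\tag{11}$$

**The exceptional set.** Let $B=G^c\cup\{|\xi|>\delta\}$ and $S=\int_Bu\,(|\xi|+\sqrt\epsilon)^2$. We claim that

$$\mathbb ES\le C_\delta\,\epsilon\,(d/n+h).\tag{12}$$

By (11) and Chebyshev's inequality,

$$\mathbb E\int_Bu\le C_\delta(d/n+h),\qquad\mathbb E\int_{G^c}u\,\xi^2\le C_\delta\,\epsilon h.$$

At points where $b>a$, we have $\mathbb E\,\xi^2\le2b$. At the other points, $\mathbb E\,\xi^2\le2a\le8\epsilon$. Since $\xi$ is a sum of independent centered terms bounded by $4\epsilon$, at those points

$$\mathbb E\,\xi^4\le3(\mathbb E\,\xi^2)^2+16\epsilon^2\,\mathbb E\,\xi^2\le80\,\epsilon a.$$

In both cases, $\mathbb E\,\xi^2\mathbb 1(|\xi|>\delta)\le2b+80\,\epsilon a/\delta^2$. Integrating against $u$ and using (11) proves (12).

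**The loss.** Outside $B$ we have $\hat p\ge u/2$, so $q_0=\hat p$ there. At every point, both $|q_0-p|$ and $q_0-\hat p$ are at most $u(|\xi|+\sqrt\epsilon)$. Hence $(z-1)^2\le S$ by Cauchy–Schwarz.

Suppose that $z\le1+\delta$. Since $q-p=(q_0-p)-(z-1)q$,

$$\frac{(q-p)^2}{q}\le(1+\delta)\frac{(q_0-p)^2}{q}+\left(1+\frac1\delta\right)(z-1)^2q.$$

Outside $B$, both $p/q$ and $u/q$ are $1+O(\delta)$, and we use the Taylor expansion of $f$ at $1$. On $B$, we use $f(x)\le C_f(x-1)^2$ and $q\ge\sqrt\epsilon\,u/2$. Together these give

$$D_f(p\|q)\le\left(\frac{f''(1)}2+o_\delta(1)\right)\int u\,\xi^2+\frac{C_\delta}{\sqrt\epsilon}\,S.$$

The event $z>1+\delta$ has conditional probability at most $\mathbb ES/\delta^2\le C_\delta\epsilon$, because $d/n\le1$ and $h\le2$. On this event the loss is at most $C_f\,\chi^2(p\|\tilde p)$.

Averaging over the pilot, and using (10)–(12) and Lemma 11, we obtain

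$$\mathbb E\,D_f(p\|q)\le\left(\frac{f''(1)}2+o_\delta(1)+C_\delta\sqrt\epsilon\right)\frac dn.$$

Choosing first $\delta$ and then $\epsilon$ sufficiently small proves the theorem. ■

### C.3. Proof of Corollary 9

**Upper bound.** We show that for each $\epsilon>0$, every member is $(\epsilon,n)$-interior once $n$ is large. The components have a common support, and $|v|$ is at most a constant times $\sum_ip_i$. Each mixture $p$ satisfies $p\ge p_j/k$ for some $j$. Hence there are an integrable function $g$ and a finite function $g_1$, neither depending on $p$, such that $|v|^2/p\le g$ and $|v|/p\le g_1$.

For $\tau>0$, let $u$ be the density proportional to $\max(p,\tau|v|)$. As $\tau\to0$, uniformly in $p$,

$$H(p\|u)\le\|p-u\|_1\le2\int(\tau|v|-p)_+\le2\tau^2\int g\,\mathbb 1(g_1>1/\tau)=o(\tau^2).$$

By Cauchy–Schwarz, $\theta^{\mathsf T}I_u\theta\ge\|\theta\cdot v\|_1^2\ge c|\theta|^2$, where $c>0$ depends only on the family. Thus $L_u\le4/(c\tau^2)$ for small $\tau$. Taking $\tau^2=4/(c\epsilon n)$ gives $L_u\le\epsilon n$ and $H(p\|u)=o(1/n)$, so Theorem 8 applies.

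**Lower bound.** Take a frame of size $d$ at a point in the relative interior of $\mathcal P$, and use the notation of Appendix B.2. Data processing gives $D_f(p_\theta\|q)\ge D_f(P_\theta\|T_n)$. For fixed $m>0$, let

$$\ell(y)=\min\left\{m,\ \frac{f''(1)}2\sum_j\frac{y_j^2}{P_0(j)}\right\}.$$

Uniformly over $|\theta|\le R/\sqrt n$ and $T\in\Delta_J$,

$$n\,D_f(P_\theta\|T)\ge(1-o(1))\,\ell\big(\sqrt n\,(T-P_\theta)\big).$$

Where the quadratic form is at most $m$, this follows from Taylor expansion. Elsewhere it follows from convexity along rays from $P_\theta$. Applying (9) and letting $m\to\infty$ gives

$$\liminf_n\,n\,\bar r_n^f(\mathcal P)\ge\frac{f''(1)}2\sum_j\frac{|a_j|^2}{P_0(j)}.$$

As the partition is refined, the sum tends to $\int|v|^2/p=d$. ■
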